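# The Value of Learning the Prior in UCB Exploration for Bayesian Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget best-arm identification (BAI) with $K$ arms whose means are drawn from a Gaussian prior. The RUE algorithm of Zhu and Qiu (2024) shrinks its upper confidence bounds (UCBs) toward a learned prior mean. We ask what this shrinkage contributes, and we answer the question for budgets $n$ that are polynomial in $K$.

For a family of UCB rules indexed by a shrinkage strength and an exploration rate, we find a sharp budget threshold. Below it, the failure probability tends to one. Above it, the failure probability and the simple Bayes regret each split into a near-tie term, whose constant we determine, and a starvation term, whose exponent we determine.

When the prior variance is small relative to the noise variance, RUE has the same threshold, constant and exponent as prior-free UCB with exploration rate $\log(n/K)$ in place of $\log n$. Its failure probability therefore has a floor of about $K/n$, while the prior-free rule with rate $\log n$ is Bayes optimal to first order well above its threshold. Every rule in the family is matched or beaten by one that does not shrink.

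## 1 Introduction

This paper concerns BAI with a fixed budget (Bubeck et al., 2009; Audibert et al., 2010). An agent distributes $n$ pulls among $K$ arms and then names the arm it believes to be best. In the Bayesian version the arm means are random, and performance is averaged over their prior (Komiyama et al., 2021; Atsidakou et al., 2022).

UCBE (Audibert et al., 2010) pulls the arm with the largest sum of a sample mean and an exploration bonus. Zhu and Qiu (2024) replace both ingredients by their random-effect counterparts (Zhu and Kveton, 2022), which pool the arms to estimate the prior mean. For the resulting algorithm, RUE, they give $\tilde O(\sqrt{K/n})$ bounds on the failure probability and the simple Bayes regret. They attribute its good performance to learning the prior.

However, RUE differs from UCBE in two ways. It shrinks, and it explores at rate $\log n$ rather than at a rate tuned to the gaps. An upper bound cannot separate these two effects. This leads to our question: *what does the learned prior do that a change of exploration rate cannot?*

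Our contributions are as follows. First, we embed RUE and UCBE in a two-parameter family and locate the sharp budget threshold of each member. Second, we prove matching upper and lower bounds on the failure probability and the simple Bayes regret above the threshold. For RUE with Gaussian rewards and fixed variances, this improves the failure bound from $\tilde O(\sqrt{K/n})$ to $O(\sqrt{(\log K)/n})+K^{1+o(1)}/n$. Third, we show that under a weak signal the learned prior amounts to replacing $\log n$ by $\log(n/K)$. Finally, we determine when RUE is Bayes optimal and when removing the prior improves it by a power of $K$. The appendix contains complete proofs.

## 2 Shrinkage in UCB Exploration: A Change of Exploration Rate

We start with an informal calculation. Let the prior be $\mathcal N(0,1)$ and let an arm have a sample mean $\bar r$ with noise variance $1/t$. Shrinkage of strength $\lambda$ gives the estimate $w\bar r$, where $w=t/(t+\lambda)$, and the index
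$$w\bar r+\sqrt{2(\log N)/(t+\lambda)}.$$
The true posterior corresponds to $\lambda=1$, and the prior-free rule to $\lambda=0$. By completing the square, the index is at least a level $\ell\ge w\bar r$ exactly when
$$t(\ell-\bar r)^2\le 2\log N-\lambda\ell^2+\lambda w\bar r^2. \tag{1}$$

The relevant level is the largest arm mean, so $\ell^2\approx2\log K$. For an arm whose data look ordinary, the last term of (1) is of smaller order. Condition (1) then becomes
$$t(\ell-\bar r)^2\lesssim 2\log(N/K^\lambda),$$
which is the prior-free condition with $N/K^\lambda$ in place of $N$.

This suggests that shrinkage discards poor arms sooner, and that it is $K^\lambda$ times more likely to discard a best arm whose early rewards look ordinary. Section 5 confirms this under a weak signal when $\lambda\le2$. For $\lambda>2$ shrinkage is worse than this calculation predicts.

## 3 A Bayesian Formulation with Many Arms

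The means $\mu_1,\dots,\mu_K$ are i.i.d. $\mathcal N(\mu_0,\sigma_0^2)$. Given the means, the rewards of arm $k$ are independent $\mathcal N(\mu_k,\nu^2)$ variables. Let $i^*$ be the best arm and $J_n$ the recommended arm. Averaging over means and rewards, define
$$e_n=\Pr(J_n\ne i^*),\qquad \mathrm{sr}_n=\mathbb E[\mu_{i^*}-\mu_{J_n}].$$
Let $e_n^*$ and $\mathrm{sr}_n^*$ be their infima over all algorithms, including those that know the prior.

Write $\rho=\sigma_0^2/\nu^2$ for the signal-to-noise ratio. Throughout, $K\to\infty$ and $2K\le n\le K^A$ for a fixed $A$. We assume one of two regimes:

- **(W) Weak signal:** $\rho\to0$ and $K\rho\to\infty$.
- **(F) Fixed signal:** $\rho>0$ is constant.

The following bound serves as a benchmark. It is the many-armed form of a bound that Huang et al. (2026) prove for $e_n^*$ at fixed $K$, and it follows from the usual swap of the two best arms.

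**Proposition 3.1.** *If $\liminf \rho n/K>0$, then*
$$e_n^*\ge(2-o(1))\sqrt{\frac{\log K}{\pi\rho n}},\qquad \frac{\mathrm{sr}_n^*}{\sigma_0}\ge(1-o(1))\frac{\sqrt{2\log K}}{\rho n}.$$

## 4 Algorithm

### 4.1 Estimation

Fix a shrinkage strength $\lambda\ge0$. Suppose arm $k$ has been pulled $T_k$ times and has sample mean $\bar r_k$. Set
$$w_k=\frac{\rho T_k}{\rho T_k+\lambda},\qquad W=\sum_kw_k,\qquad \bar r_0=\frac1W\sum_kw_k\bar r_k,$$
$$\hat\mu_k=(1-w_k)\bar r_0+w_k\bar r_k,\qquad \tau_k^2=\frac{\sigma_0^2}{\rho T_k+\lambda}\Big(1+\frac{1-w_k}{W}\Big).$$
These are the estimates of Zhu and Kveton (2022) for a working prior variance $\sigma_0^2/\lambda$. The learned prior mean $\bar r_0$ changes after every pull and couples all the arms.

### 4.2 UCB Exploration with and without the Prior

> **Algorithm 1:** $\mathsf{UE}(\lambda,N)$.
> 1. Take two rewards from every arm.
> 2. In each of the remaining $n-2K$ rounds, pull an arm that maximizes $U_k=\hat\mu_k+\sqrt{2\tau_k^2\log N}$, and update the estimates.
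> 3. Recommend **(M)** a most pulled arm, or **(P)** an arm that maximizes $\hat\mu_k$.

RUE uses a working noise variance $\nu^2/\delta$ with $\delta\in(0,1]$. Its weights are the $w_k$ above with $\lambda=1/\delta$, and its posterior variance is $\tau_k^2/\delta$. Hence **RUE is exactly $\mathsf{UE}(1/\delta,n^{1/\delta})$ with rule (P)**. Unless we say otherwise, RUE refers to the correctly specified case $\delta=1$.

For $\lambda=0$ the index is $\bar r_k+\sqrt{2\nu^2(\log N)/T_k}$, which is the UCBE index and involves no prior. We write $\mathrm{UCBE}(N)$ for $\mathsf{UE}(0,N)$ with rule (M).

## 5 Analysis

Let $\lambda$ be fixed, and suppose that
$$\frac{\log N}{\log K}\to\theta\in(\lambda,\infty),\qquad \gamma:=\theta-\lambda.$$
Thus $N/K^\lambda=K^{\gamma+o(1)}$. In regime (F) we avoid a rounding ambiguity by assuming that $\gamma/\rho\notin\mathbb Z$ or $n/K\to\infty$. Define
$$\bar\gamma=\begin{cases}\gamma&\text{in (W)},\\ \rho\max\{2,\lceil\gamma/\rho\rceil\}&\text{in (F)},\end{cases}\qquad 
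\mathbb T=\begin{cases}(0,\infty)&\text{in (W)},\\ \{2\rho,3\rho,\dots\}&\text{in (F)}.\end{cases}$$
The *threshold* $n_0$ and the *starvation exponent* $I$ are
$$n_0=\frac{K\bar\gamma}{\rho},\qquad I=\inf_{x\ge1}\{2(x^2-1)+q(x)\},\qquad q(x)=\inf_{t\in\mathbb T}\frac{\big(\sqrt{\theta(t+\lambda)}-\lambda x\big)_+^2}{t}.$$
Fact 2 in the appendix shows that $I=\gamma$ if $\lambda=0$, and that otherwise
$$I=\gamma\min\{1,2/\lambda\}\ \text{ in (W)},\qquad \gamma\min\{1,2/\lambda\}\le I\le\gamma+\frac{\bar\gamma-\gamma}{4}\le\gamma+\frac\rho2\ \text{ in (F)}. \tag{2}$$

**Theorem 5.1.** *If $\limsup n/n_0<1$, then $\mathsf{UE}(\lambda,N)$ has $e_n\to1$, whatever recommendation rule is used.*

**Theorem 5.2.** *Suppose $\liminf n/n_0>1$. Run $\mathsf{UE}(\lambda,N)$ with rule (M), or with rule (P) if $\lambda\ge1$. Then*
$$e_n=(2+o(1))\sqrt{\frac{\log K}{\pi\rho(n-n_0)}}+K^{-I+o(1)},$$
$$\frac{\mathrm{sr}_n}{\sigma_0}=(1+o(1))\frac{\sqrt{2\log K}}{\rho(n-n_0)}+K^{-I+o(1)}.$$

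The algorithm enters these formulas only through the pair $(n_0,I)$. Comparing these pairs answers our question.

**Corollary 5.3.**

1. *In (W), $\mathsf{UE}(\lambda,N)$ and $\mathrm{UCBE}(N/K^\lambda)$ have the same $n_0$. They have the same $I$ if $\lambda\le2$, and UCBE has the larger $I$ if $\lambda>2$. In particular, RUE and $\mathrm{UCBE}(n/K)$ have the same $n_0$ and $I$.*
2. *In (F), for every $(\lambda,N)$ there is an $N'$, depending on $\rho$, such that $\mathrm{UCBE}(N')$ has the same $n_0$ and an exponent at least as large.*

**Corollary 5.4.** *Let $n=K^{a+o(1)}$ with $a>1$, let $\rho=K^{-s+o(1)}$, and suppose $\rho n/K\to\infty$.*

1. *$\mathrm{UCBE}(n)$ has $e_n\sim e_n^*$. $\mathrm{UCBE}(nK)$ has both $e_n\sim e_n^*$ and $\mathrm{sr}_n\sim\mathrm{sr}_n^*$.*
2. *In (W), RUE has $e_n\sim e_n^*$ if $a>2-s$, and $e_n/e_n^*=K^{(2-s-a)/2+o(1)}$ if $a<2-s$. For every $a$, it has $\mathrm{sr}_n/\mathrm{sr}_n^*=K^{1-s+o(1)}$.*
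3. *In (F), RUE has $e_n\sim e_n^*$ if $a>2$. For every $a$, it has $e_n/e_n^*\ge K^{(2-\rho-a)/2-o(1)}$ and $\mathrm{sr}_n/\mathrm{sr}_n^*\ge K^{1-\rho/2-o(1)}$.*

### 5.1 Discussion

The algorithm spends $n_0$ pulls on discarding ordinary arms. The first term of Theorem 5.2 is the loss from splitting the remaining $n-n_0$ pulls evenly between the two best arms. The second term comes from starvation, in which the best arm is abandoned early.

The table lists the values in regime (W) for $n=K^{a+o(1)}$.

| Algorithm | Threshold $n_0$ | Starvation term, up to $K^{o(1)}$ |
|---|---|---|
| $\mathrm{UCBE}(n)$ | $aK/\rho$ | $1/n$ |
| $\mathrm{UCBE}(n/K)$ | $(a-1)K/\rho$ | $K/n$ |
| RUE, $\delta=1$ | $(a-1)K/\rho$ | $K/n$ |
| RUE, $\delta<1$ | $(a-1)K/(\delta\rho)$ | $(K/n)^{\min\{2,1/\delta\}}$ |

At the same nominal rate $\log n$, shrinkage can help a great deal. Take $\rho=K^{-s}$ and $n\sim bK^{1+s}$, with $0<s<1$ and $s<b<1+s$. Then the failure probability of RUE tends to zero, while that of $\mathrm{UCBE}(n)$ tends to one. However, $\mathrm{UCBE}(n/K)$ obtains the same gain without knowing or estimating the prior.

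For $b<s$, RUE fails with probability tending to one although $K/n\to0$. This does not contradict Zhu and Qiu (2024), whose condition on $\delta$ cannot hold when $\rho\to0$.

At larger budgets the saved pulls are negligible and the added starvation remains. In (W), RUE stops pulling an arm once its posterior probability of exceeding the leader is about $1/n$, and there are $K$ such arms. Running it at rate $\log(nK)$ restores the threshold and exponent of $\mathrm{UCBE}(n)$.

Inflating the noise variance helps only until $\delta=1/2$. Beyond that point, the most likely failure is that two arm means reach $\mu_0+\sigma_0\sqrt{2\log n}$, which is about the index of a barely sampled arm. The algorithm can then settle on whichever of the two it meets first.

### 5.2 Proof Outline

We first show that $\bar r_0$ stays within $o(\sigma_0\sqrt{\log K})$ of $\mu_0$ under any adaptive sampling rule, even when the working variance is wrong (Lemma A.1). This makes the coupling between the indices negligible. Comparing the index of an ordinary arm with the largest mean then gives $n_0$ (Lemma A.2).

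Starvation involves two rare events. The two largest standardized means reach $x\sqrt{2\log K}$ with probability about $K^{-2(x^2-1)}$. The index of the best arm falls below that level with probability about $K^{-q(x)}$. Optimizing over $x$ gives $I$. Under rule (P), an abandoned arm could also recover just before the budget ends. A stopping argument shows that this is no more likely than starvation, at the level of exponents (Lemma A.3).

Outside these events and near ties of three arms, an error requires each of the two best arms to receive a constant share of the budget (Lemma A.4). The exploration bonus then makes the two shares asymptotically equal. Integrating against the density of the top gap (Lemma A.5) gives the constants.

## 6 Related Work

Zhu and Qiu (2024) is the closest work and supplies both the model and RUE. They allow sub-Gaussian noise and give upper bounds only. Zhu and Kveton (2022) prove that random-effect intervals are narrower than per-arm intervals. Corollary 5.3 shows that for BAI the same benefit is available by lowering the exploration rate.

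Atsidakou et al. (2022) and Nguyen et al. (2025) give prior-dependent upper bounds for elimination and for fixed allocations. For an i.i.d. prior these bounds grow polynomially with $K$. At fixed $K$, Komiyama et al. (2021) characterize the Bayesian simple regret for Bernoulli arms. Huang et al. (2026) express a lower bound on the failure probability through the density of the top gap at zero. We take the role of near ties from these papers. The threshold and the starvation term concern growing $K$, and to our knowledge they have not been determined before.

Bubeck et al. (2009) analyze UCB with the most-pulled recommendation. Kalvit and Zeevi (2021) show that UCB balances two nearly tied arms, which is the mechanism behind our near-tie term. Li et al. (2025) study prior-free UCB with many arms by treating the best arm's index as a boundary for the others, a view we also use. Exploration rates that decrease with $K$ are known in cumulative regret minimization (Audibert and Bubeck, 2009; Chan and Hu, 2019). Here such a rate arises as an effect of shrinkage.

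That shrinkage serves extreme parameters poorly is classical (Efron and Morris, 1971). Analyses of Bayesian confidence bounds also commonly add $\log K$ to the exploration rate through a union bound (Srinivas et al., 2010). Theorem 5.2 measures the cost of omitting it.

## 7 Conclusions

We have determined the budget threshold, failure probability and simple Bayes regret of UCB exploration with and without a learned prior. Under a weak signal, learning the prior has the effect of dividing $n$ by $K$ inside the logarithm. In both regimes, a suitable exploration rate reproduces any gain from shrinkage.

Our results are asymptotic and assume Gaussian rewards. The starvation term is determined up to a factor $K^{o(1)}$, so shrinkage may still matter at that finer scale. The boundary cases $\gamma=0$ and $\rho\asymp1/K$ are not covered. As in the analysis of Zhu and Qiu (2024), the prior mean is learned and the working variances are fixed in advance.

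## A Appendix

### A.1 Notation

The algorithm is equivariant under shifts and rescalings, so we take $\mu_0=0$, $\sigma_0=1$ and $\nu^2=1/\rho$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put
$$L=\sqrt{2\log K},\qquad z=\sqrt{2\log N}=(\sqrt\theta+o(1))L,\qquad h(t)=(t+\lambda)^{-1/2}.$$
Note that $\sqrt\theta\,h(\gamma)=1$.

The *clock* of arm $k$ is $\rho T_k$. It lies in $\mathcal G=\{2\rho,3\rho,\dots,n\rho\}\subset\mathbb T$, and $t_k$ denotes its final value. At clock $t$, the reward sum of arm $k$ multiplied by $\rho$ can be written as
$$X_k(t)=\mu_kt+B_k(t),$$
where the $B_k$ are independent standard Brownian motions, independent of the means. Let $m_k(t)=h(t)^2X_k(t)$.

Except when computing posteriors, we label the arms so that $\mu_1>\mu_2>\cdots$. This preserves the stated properties of the $B_k$. Write $J=J_n$, $\Delta_k=\mu_1-\mu_k$ and $\Delta=\Delta_2$. For $r\in\{0,1\}$ let
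$$\ell_r=\Delta_J^r\,\mathbf 1\{J\ne1\},\qquad \kappa_r=\int_0^\infty u^r\bar\Phi(u/2)\,du.$$
Then $\mathbb E\ell_0=e_n$, $\mathbb E\ell_1=\mathrm{sr}_n$, $\kappa_0=\sqrt{2/\pi}$ and $\kappa_1=1$.

Call arm $k$ *quiet* if $|B_k(t)|\le\sqrt{Lt}$ for all $t\in\mathcal G$, and *typical* if also $|\mu_k|\le\sqrt L$.

Fix $0<\eta<\frac14\min\{1,\sqrt\theta-\sqrt\lambda\}$. The starvation and recovery events are
$$\mathcal S=\big\{\exists\, i\in\{1,2\},\,t\in\mathcal G:\ -B_i(t)\ge(\sqrt\theta-\eta)L/h(t)-\lambda\mu_2\big\},$$
$$\mathcal B=\big\{\exists\, j\ne1,\ s\le t\text{ in }\mathcal G:\ m_j(s)+(\sqrt\theta-\eta)Lh(s)\le\mu_1\le m_j(t)+\eta Lh(s)\big\}.$$
Under rule (M) we set $\mathcal B=\emptyset$ instead. Let $D=2(A+\theta+1)$, and let $\mathcal E$ be the event of Lemma A.1, which has probability $1-O(K^{-D})$.

All statements are for large $K$, and "rounds" exclude the initial $2K$ pulls. The positive constants $c,C$ may change between occurrences and depend on neither $K$ nor $\eta$. Constants $c_\eta,C_\eta$ may depend on $\eta$. Every $o(\cdot)$ term has a deterministic bound that is uniform over arms and rounds.

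### A.2 Proof of Proposition 3.1

Reveal everything about the means except which of the two best arms has the larger one. The two possibilities are equally likely. Subtract $(\mu_1+\mu_2)/2$ from the rewards of these two arms, and reverse the sign for one of them. A pull of either arm then gives an $\mathcal N(\pm\Delta/2,1/\rho)$ observation, with the sign of the mean determined by the unknown order. Other pulls carry no information.

With at most $n$ such observations, the error probability is at least $\bar\Phi(\Delta\sqrt{\rho n}/2)$. By Lemma A.5, for every fixed $H$,
$$\mathbb E\ell_r\ge\mathbb E\big[\Delta^r\bar\Phi(\Delta\sqrt{\rho n}/2)\big]\ge(1-o(1))L(\rho n)^{-(r+1)/2}\int_0^Hu^r\bar\Phi(u/2)\,du.$$
Let $H\to\infty$. ∎

### A.3 Proof of Theorem 5.1

The average final clock is $\rho n/K\le\bar\gamma-c$. On $\mathcal E$ all but $o(K)$ arms are typical, so some typical arm has final clock at most $\bar\gamma-c/2$. In (F), a grid point below $\bar\gamma$ is at most $\rho\lceil\gamma/\rho\rceil-\rho<\gamma$. In both regimes this clock is therefore at most $\gamma-c$.

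By (10), the index of that arm is at least $(1+c)L$ in every round, and so is the index of the pulled arm. With probability tending to one we also have $\mu_1\le L+1$. Then (9) bounds every final clock by a constant $H$.

Stop the algorithm, with an arbitrary output, if a clock is about to exceed $H$. The resulting output $J'$ equals $J$ with probability tending to one. It depends only on the paths $(X_k(t))_{t\le H}$ and on independent randomization. Given these, $\mu_{J'}$ is normal with variance at most one and mean at most $\max_kX_k(H)/(H+1)$.

The variables in this maximum are $\mathcal N(0,H/(H+1))$. So the maximum is at most $(L+1)\sqrt{H/(H+1)}$ with probability tending to one. Hence $\Pr(\mu_{J'}<L-1)\to1$, whereas $\mu_1\ge L-1$ on $\mathcal E$. ∎

### A.4 Proof of Theorem 5.2

Let $R=\rho(n-n_0)$. The final clocks sum to $\rho n=R+K\bar\gamma$, and the hypothesis gives $R\asymp\rho n\ge cK$. With $P_r=\kappa_rLR^{-(r+1)/2}$, we must show that
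$$\mathbb E\ell_r=(1+o(1))P_r+K^{-I+o(1)}.$$

**Step 1: reduction to two arms.** Cauchy–Schwarz gives $\mathbb E[\ell_r;\mathcal E^c]\le CLK^{-D/2}=o(P_r)$. On $\mathcal E$ we have $\ell_r\le CL$. By Lemma A.3, the event $\mathcal E\cap(\mathcal S\cup\mathcal B)$ therefore contributes at most $K^{-I+C\eta}$.

On $\mathcal E\setminus(\mathcal S\cup\mathcal B)$, Lemma A.4 gives $\Delta_J\le C_\eta LR^{-3/8}$. Let $\mathcal Q=\{\Delta_3\le R^{-1/3}\}$. By Lemma A.5, the part of $\mathcal Q$ in this event contributes at most $C_\eta L^{2+r}R^{-2/3-3r/8}=o(P_r)$.

Let $\Omega=\mathcal E\setminus(\mathcal S\cup\mathcal Q)$. On $\Omega$, Lemma A.4(b) gives $t_k\le C_\eta L^2R^{2/3}$ for all $k\ge3$. At most $K^{1/5}$ arms have means above $0.9L$, and $K^{1/5}L^2R^{2/3}=o(R)$. Together with Lemma A.4(a), this gives
$$t_1+t_2\ge(1-o(1))R,\qquad \max_{k\ge3}t_k=o(R). \tag{3}$$
By Lemma A.4(c), $J\in\{1,2\}$ on $\Omega\setminus\mathcal B$.

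**Step 2: comparing the two arms.** Put $u=\Delta\sqrt R$ and $\beta_i(v)=B_i(vR)/(v\sqrt R)$. The processes $\beta_1,\beta_2$ are independent of the means, and their law does not depend on $K$. On $\mathcal E$, if arm $i\in\{1,2\}$ has clock $vR$ with $v\ge c_\eta$, then Lemma A.1(a) and (c) give
$$\sqrt R(\hat\mu_i-\mu_i)=\beta_i(v)+o(1),\qquad \sqrt R(U_i-\mu_i)=\beta_i(v)+zv^{-1/2}+o(1). \tag{4}$$

Fix $H\ge1$ and work on $\Omega$. Write $\{1,2\}=\{i,j\}$, where $i$ is a most pulled arm, and take $i=J$ under rule (M). Let $vR$ and $v'R$ be the clocks of $i$ and $j$ just before the last pull of $i$. By (3), $1/4\le v\le C$. Also $v'\le v+\rho/R$.

Suppose that $i=2$ or $u\le H$. In that round, (9) gives $U_j\le U_i\le\mu_2+CL/\sqrt R$. Then (11) gives $v'\ge c_\eta$, with a constant that does not depend on $H$. By (4) and $U_j\le U_i$,
$$-o(1)\le z\big(v'^{-1/2}-v^{-1/2}\big)\le\sqrt R(\mu_i-\mu_j)+\beta_i(v)-\beta_j(v')+o(1). \tag{5}$$

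Now suppose that either (α) $J=2$ and $\mathcal B$ fails, or (β) $J\in\{1,2\}$ and $u\le H$. Let $J'=3-J$. Then there are $y,y'\ge c_\eta$ such that
$$\sqrt R(\mu_J-\mu_{J'})+\beta_J(y)-\beta_{J'}(y')\ge-o(1). \tag{6}$$
Under (M), this is (5) with $(y,y')=(v,v')$. Under (P), take $(y,y')=(t_J/R,\,t_{J'}/R)$ and apply (4) to $\hat\mu_J\ge\hat\mu_{J'}$. These final clocks are at least $c_\eta R$, by Lemma A.4(c) in case (α) and by the previous paragraph in case (β).

With the smallest of these constants $c_\eta$, define
$$Y=\max_{k=1,2}\ \sup_{v\ge c_\eta}|\beta_k(v)|,\qquad Z=\beta_2(1/2)-\beta_1(1/2)\sim\mathcal N(0,4).$$
By time inversion, $Y$ has Gaussian tails. Case (α) of (6) shows that
$$J=2\ \Rightarrow\ u\le2Y+1\qquad\text{on }\Omega\setminus\mathcal B. \tag{7}$$

Next let $\Omega_H=\Omega\cap\{u\le H,\ Y\le H,\ \mu_2\le L+1\}$. On $\Omega_H$ the right side of (5) is at most $3H+o(1)$. Since $z\to\infty$, we get $v'=v+o(1)$, so both $t_1$ and $t_2$ equal $(v+o(1))R$.

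At the last pull of $i$, the largest index is at most $(1+o(1))L$. Arms 1 and 2 are not typical, so Lemma A.2(ii) gives $t_1+t_2\le(1+o(1))R$. With (3), this gives $y,y'=1/2+o(1)$ in (6).

By continuity of $\beta_1$ and $\beta_2$ at $1/2$, there is thus a variable $\omega$ that depends only on these two processes, tends to zero in probability, and satisfies
$$J=2\Rightarrow Z\ge u-\omega,\qquad J=1\Rightarrow Z\le u+\omega\qquad\text{on }\Omega_H. \tag{8}$$

**Step 3: the upper bound.** By Lemma A.5, the density of $u$ restricted to $\{\mu_2\ge0\}$ is at most $(1+o(1))L/\sqrt R$. Restricted to $\{\mu_2>L+1\}$, it is $o(1/\sqrt R)$. We split according to whether $2Y+1\le H$, and use (7), (8) and independence:
$$\mathbb E[\ell_r;\Omega\setminus\mathcal B]\le\frac{(1+o(1))L}{R^{(r+1)/2}}\Big\{\int_0^Hu^r\Pr(Z\ge u-\omega)\,du+\mathbb E\big[(2Y+1)^{r+1};2Y+1>H\big]+o(1)\Big\}.$$
Letting $K\to\infty$ and then $H\to\infty$ bounds this by $(1+o(1))P_r$. With Step 1, we have $\mathbb E\ell_r\le(1+o(1))P_r+K^{-I+C\eta}$ for every small $\eta$. Letting $\eta\to0$ slowly gives the upper bound.

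**Step 4: the lower bound from near ties.** Let $G=\{u\le H,\ |\mu_2-L|\le1\}$. By Lemma A.5, the density of $u$ restricted to $G$ is $(1+o(1))L/\sqrt R$ on $[0,H]$. Moreover, $\Pr(\mathcal E^c\cup\mathcal Q)=o(\Pr(G))$.

On $G$, since $\lambda\le\sqrt\lambda/h(t)$,
$$(\sqrt\theta-\eta)L/h(t)-\lambda\mu_2\ge\big[(\sqrt\theta-\eta)L-\sqrt\lambda(L+1)\big]/h(t)>\sqrt{Lt}.$$
So $\mathcal S$ fails whenever arms 1 and 2 are quiet, and $\Pr(\mathcal S\mid G)\to0$ by Fact 1. Therefore $\Pr(\Omega_H^c\mid G)\le\Pr(Y>H)+o(1)$.

By (8), on $\Omega_H\cap\{Z>u+\omega\}$ we have $J\ne1$, and hence $\ell_r\ge\Delta^r$. Thus
$$\mathbb E\ell_r\ge\frac{(1-o(1))L}{R^{(r+1)/2}}\Big\{\int_0^Hu^r\bar\Phi(u/2)\,du-H^{r+1}\Pr(Y>H)-o(1)\Big\}.$$
Letting $H\to\infty$ gives $\mathbb E\ell_r\ge(1-o(1))P_r$.

**Step 5: the lower bound from starvation.** If $\lambda>0$, then $q$ vanishes at $x_0=\sqrt{\theta(\inf\mathbb T+\lambda)}/\lambda>1$. So the infimum defining $I$ can be restricted to $x\le x_0$. For every $\lambda\ge0$ we can therefore choose $x\ge1$, $t\in\mathbb T$ and $\zeta>0$ such that
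$$\lambda x\le\sqrt{\theta(s+\lambda)}\ \text{ for all }s\in\mathbb T,\qquad 2(x^2-1)+(g+\zeta)^2/t\le I+\eta,$$
where $g=\sqrt{\theta(t+\lambda)}-\lambda x$. Choose grid points $\bar t\in\mathcal G$ with $\bar t\to t$. Let $\mathcal D$ be the intersection of four independent events:

- $\mu_2\in[xL,xL+1]$ and $\mu_1\in[xL+2,xL+3]$;
- arm 2 is quiet;
- $B_1(\bar t)\le-(g+\zeta)L$;
- $B_1(s)-(s/\bar t)B_1(\bar t)\le\sqrt L$ for all $s\le\bar t$.

The first has probability $K^{-2(x^2-1)+o(1)}$, because $\Phi(xL)^{K-2}\to1$. The third has probability $K^{-(g+\zeta)^2/t+o(1)}$. The other two have probability tending to one. Since $I+\eta\le\theta+\eta<D$, we get $\Pr(\mathcal D\cap\mathcal E)\ge K^{-I-\eta-o(1)}$.

On $\mathcal D\cap\mathcal E$, (9) shows that at any clock $s$, arm 2 satisfies
$$U_2\ge\mu_2+h(s)\big[\sqrt\theta L-\lambda\mu_2h(s)-o(L)\big].$$
If $\lambda=0$, the bracket is positive. If $\lambda>0$, it is at least $-o(L)$ and $h$ is bounded. So $U_2\ge xL-o(L)$ in every round. At clock $\bar t$, on the other hand, arm 1 has
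$$\frac{U_1}{L}\le\frac{xt-g-\zeta+\sqrt{\theta(t+\lambda)}}{t+\lambda}+o(1)=x-\frac{\zeta}{t+\lambda}+o(1).$$
Hence $t_1\le\bar t$. By Lemma A.2(i), some arm $k$ has $t_k\ge R^{3/4}$, so rule (M) fails.

At its last pull, this arm had index at least $xL-o(L)$. By (9), its final estimate is also at least $xL-o(L)$. For $\lambda\ge1$, the bound $B_1\le\sqrt L$ on $[0,\bar t]$ gives $\hat\mu_1\le\frac{t}{t+\lambda}xL+o(L)$. So rule (P) fails too. Since $\Delta\ge1$ on $\mathcal D$ and $\eta$ is arbitrary, $\mathbb E\ell_r\ge K^{-I-o(1)}$.

Averaging the bounds of Steps 4 and 5 with weights $1-1/L$ and $1/L$ gives a lower bound of the stated form. ∎

### A.5 Proofs of Corollaries 5.3 and 5.4

The rules $\mathsf{UE}(\lambda,N)$ and $\mathrm{UCBE}(N/K^\lambda)$ have the same $\gamma$, so part 1 of Corollary 5.3 follows from (2). For part 2, take $N'=K^{\gamma'}$. If $\bar\gamma=\gamma$, let $\gamma'=\gamma$. Otherwise (2) gives $I<\bar\gamma$, and any $\gamma'$ strictly between $\max\{I,\bar\gamma-\rho\}$ and $\bar\gamma$ works.

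In Corollary 5.4 we have $n_0=o(n)$, so the near-tie terms match Proposition 3.1. They equal $K^{-(a-s)/2+o(1)}$ and $K^{-(a-s)+o(1)}$. The exponents of $\mathrm{UCBE}(n)$ and $\mathrm{UCBE}(nK)$ are $a$ and $a+1$. This proves part 1 and shows that Proposition 3.1 is tight here.

For RUE, (2) gives $I=a-1$ in (W). In (F), where $s=0$, it gives $a-1\le I\le a-1+\rho/2$. Comparing exponents proves parts 2 and 3. ∎

### A.6 Lemmas

**Lemma A.1.** *There is an event $\mathcal E$ of probability $1-O(K^{-D})$ on which the following hold.*

*(a) For all $k$ and $t\in\mathcal G$, we have $|\mu_k|\le CL$ and $|m_k(t)-\mu_k|\le CLh(t)$.*

*(b) We have $\mu_2\ge L-1$. At most $K^{1/5}$ means exceed $0.9L$, and all but $o(K)$ arms are typical.*

*(c) At all times after initialization, an arm $k$ at clock $t$ satisfies*
$$|\hat\mu_k-m_k(t)|+|U_k-m_k(t)-zh(t)|\le o(L)\,\lambda h(t)^2.$$

*Consequently, on $\mathcal E$ an arm $k$ at clock $t$ satisfies*
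$$\begin{gathered}U_k=m_k(t)+(\sqrt\theta+o(1))Lh(t),\qquad \hat\mu_k=m_k(t)+o(L)h(t),\\ |U_k-\mu_k|+|\hat\mu_k-\mu_k|\le CLh(t),\end{gathered} \tag{9}$$
*and if the arm is typical,*
$$U_k=(\sqrt\theta+o(1))Lh(t)+O(\sqrt L). \tag{10}$$

*Proof.* We have $m_k-\mu_k=h^2(B_k-\lambda\mu_k)$, $\sqrt t\,h\le1$ and $\lambda h\le\sqrt\lambda$. Part (a) thus follows from Gaussian tails, Fact 1 and a union bound. The same inequalities give (9) and (10) from (a) and (c).

For (b), the number of means above $L-1$ is binomial with mean at least $ce^L/L$. The number above $0.9L$ is binomial with mean at most $K^{0.19}$. The number of atypical arms is binomial with mean $o(K)$, by Fact 1. Chernoff bounds give the three claims, with failure probability smaller than any power of $1/K$.

Part (c) is trivial for $\lambda=0$, so let $\lambda>0$ and use the original labels. If the current clock of arm $k$ is $s_k$, put
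$$\tilde m_k=\frac{X_k(s_k)}{s_k+1},\qquad p_k=\frac{s_k}{s_k+1},\qquad V=\sum_kp_k.$$
Then $V\asymp W$, and $V\ge V_0:=2K\rho/(2\rho+1)\to\infty$. Under any sampling rule, the posterior of the means is the product of the laws $\mathcal N(\tilde m_k,1-p_k)$.

If $f\ge0$ has prior mean one, then the posterior expectation of $\prod_kf(\mu_k)$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $K^D$ at all times except with probability $K^{-D}$.

For $f(\mu)=e^{\pm\alpha\mu-\alpha^2/2}$, this martingale equals $\exp(\pm\alpha\sum_k\tilde m_k-\alpha^2V/2)$. For $f(\mu)=2^{-1/2}e^{\mu^2/4}$, it equals
$$\prod_k(1+p_k)^{-1/2}\exp\Big(\frac{\tilde m_k^2}{2(1+p_k)}\Big)\ge\exp\Big(\frac14\sum_k\tilde m_k^2-\frac V2\Big).$$
Take $\alpha=L/\sqrt{V_0}$. Except with probability $3K^{-D}$, at all times after initialization,
$$\Big|\sum_k\tilde m_k\Big|\le\frac{CLV}{\sqrt{V_0}},\qquad \sum_k\tilde m_k^2\le2V+CL^2.$$
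A direct calculation gives
$$W\bar r_0=\lambda^{-1}\sum_k\tilde m_k+(1-\lambda^{-1})\sum_kw_k\tilde m_k.$$
By Cauchy–Schwarz, the last sum is at most $(W\sum_k\tilde m_k^2)^{1/2}$ in absolute value. Hence $|\bar r_0|\le C(1+L/\sqrt{V_0})=o(L)$.

Finally, $\hat\mu_k-m_k=\lambda h^2\bar r_0$ and $0\le\tau_k-h\le\lambda h^3/(2W)=o(1)\lambda h^2$. This proves (c). ∎

Lemmas A.2–A.4 assume the hypotheses of Theorem 5.2.

**Lemma A.2.** *The following hold on $\mathcal E$.*

*(i) Suppose the largest index is at least $(1-o(1))L$ in every round. Then $\sum_{k:\mu_k\le0.9L}t_k\le K\bar\gamma+o(R)$ and $\max_kt_k\ge R^{3/4}$.*

*(ii) Suppose the largest index is at most $(1+o(1))L$ in some round. Then the final clocks of the typical arms sum to at least $K\bar\gamma-o(K)$.*

*Proof.* (i) By (9), an arm with $\mu_k\le0.9L$ is pulled only at clocks $t$ with $h(t)\ge c$. Its final clock is therefore at most $C$, and the atypical arms among these contribute $o(K)$.

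By (10), a typical arm is pulled only at clocks $t\le\gamma+o(1)$. Its final clock is thus at most $\bar\gamma+o(1)$, both in (W) and in (F) with $\gamma/\rho\notin\mathbb Z$. In the remaining case $n/K\to\infty$, and the whole sum is $O(K)=o(R)$.

The other arms number at most $K^{1/5}\le CR^{1/5}$, and their clocks sum to at least $(1-o(1))R$. So one of these clocks is at least $R^{3/4}$.

(ii) By (10), every typical arm has clock at least $\gamma-o(1)$ in that round. Since the clock lies in $\mathcal G$, it is at least $\bar\gamma-o(1)$. ∎

**Lemma A.3.** $\Pr(\mathcal S\cup\mathcal B)\le K^{-I+C\eta}$.

*Proof.* We may discard the event $\mu_2<L-1$, which has probability $O(K^{-D})$. In the original labels, fix an arm $j$ and let $M=\max_{k\ne j}\mu_k$. Define
$$F_j=\big\{M\ge L-1,\ \ \mu_j\ge M-\eta L,\ \ \exists s\in\mathcal G:-B_j(s)\ge(\sqrt\theta-2\eta)L/h(s)-\lambda M\big\}.$$
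The part of $\mathcal S$ concerning the best arm is contained in $\bigcup_jF_j$. The part concerning the second best arm has the same probability, because the Brownian motions are i.i.d. and independent of the means.

For $\mathcal B$ we have $\lambda\ge1$, so $h\le1$. If $j$ is not the best arm, then the largest mean is $M$. Condition on the means of all arms other than $j$, with $M\ge L-1$. Let $s$ be the first grid point at which
$$m_j(s)+(\sqrt\theta-\eta)Lh(s)\le M,$$
and let $t\ge s$ be the first grid point at which $m_j(t)\ge M-\eta Lh(s)$. These are stopping times of $X_j$. Both exist if arm $j$ causes $\mathcal B$, because $h$ is decreasing.

At $t$ we have $m_j(t)>0$, so the posterior mean $X_j(t)/(t+1)$ is at least $m_j(t)$. Hence $\mu_j\ge M-\eta Lh(s)$ with conditional probability at least $1/2$. In that case, since $sh(s)\le1/h(s)$,
$$B_j(s)\le M(s+\lambda)-(\sqrt\theta-\eta)L/h(s)-\mu_js\le\lambda M-(\sqrt\theta-2\eta)L/h(s),$$
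and $F_j$ occurs. Altogether,
$$\Pr(\mathcal S\cup\mathcal B)\le4K\Pr(F_j)+O(K^{-D}).$$

Choose $C$ so that $\Pr(M>CL)\le K^{-D-1}$. Cover the remaining range of $M/L$ by finitely many intervals $[x-\eta,x]$ with $x\in\{1,1+\eta,\dots\}$. The variables $M$, $\mu_j$ and $B_j$ are independent. By Gaussian tails and Facts 1 and 2, each interval contributes to $K\Pr(F_j)$ at most
$$K\cdot K^{1-(x-\eta)^2}\cdot K^{-(x-2\eta)^2}\cdot K^{-q(x)+C\eta}\le K^{-I+C\eta}.$$
Summing over the intervals proves the lemma. ∎

**Lemma A.4.** *On $\mathcal E\setminus\mathcal S$, an arm $i\in\{1,2\}$ at clock $t$ satisfies*
$$U_i\ge\mu_2+(\mu_i-\mu_2)\,th(t)^2+\tfrac\eta2Lh(t). \tag{11}$$
*On the same event, with $t^*=\max_kt_k$:*

*(a) $\sum_{k:\mu_k\le0.9L}t_k\le K\bar\gamma+o(R)$ and $t^*\ge R^{3/4}$.*

*(b) $t_k\le C_\eta L^2/\Delta_k^2$ for all $k\ne1$.*

*(c) $t_1\ge c_\eta t^*$. If $\mathcal B$ fails, then also $t_J\ge c_\eta t^*$.*

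*Proof.* Outside $\mathcal S$,
$$m_i(t)>\mu_2+(\mu_i-\mu_2)th(t)^2-(\sqrt\theta-\eta)Lh(t).$$
With (9), this gives (11). In particular $U_1\ge L-1$ in every round, so (a) follows from Lemma A.2(i).

(b) We claim that $U_1\ge\mu_2+c_\eta\Delta$. For $t\ge\lambda$ this follows from the second term of (11). For $t<\lambda$ it follows from the third term and $\Delta\le CL$. If an arm $k\ne1$ is pulled at clock $t$, then (9) gives
$$CLh(t)\ge U_1-\mu_k\ge c_\eta\Delta_k.$$
This bounds $t$ as required. Since $\Delta_k\le CL$, the initial pulls and the last pull only change the constant.

(c) Suppose $t^*=t_k$ with $k\ne1$. At the last pull of $k$, (9) and (11) give
$$\mu_2+\tfrac\eta2Lh(t_1)\le U_1\le U_k\le\mu_2+CLh(t^*-\rho).$$
Since $t^*\to\infty$, it follows that $t_1\ge c_\eta t^*$.

The claim about $t_J$ needs proof only under rule (P) with $J\ne1$. Let $s$ be the clock of $J$ at the last pull of arm 1. Applying (9) to $U_J\le U_1$ in that round, and to $\hat\mu_J\ge\hat\mu_1$ at the end, gives
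$$m_J(s)+(\sqrt\theta-\tfrac\eta2)Lh(s)\le\mu_1+CLh(t_1-\rho),$$
$$m_J(t_J)+\tfrac\eta2Lh(s)\ge\mu_1-CLh(t_1).$$
If $Ch(t_1-\rho)\le\frac\eta2h(s)$, these two inequalities imply $\mathcal B$. Otherwise $t_J\ge s\ge c_\eta t_1$. ∎

**Lemma A.5.** *Consider the density of $\Delta$ at $d\ge0$, restricted to an event.*

- *On $\{\mu_2\ge0\}$ it is at most $(1+o(1))L$, uniformly in $d$.*
- *On $\{\mu_2>L+1\}$ it is $o(1)$, uniformly in $d$.*
- *On $\{|\mu_2-L|\le1\}$ it is $(1+o(1))L$, uniformly in $d\le L^{-2}$.*

*Moreover, $\Pr(\mathcal E\cap\{\Delta_3\le d\})\le CL^2d^2$ for $d\le1$.*

*Proof.* The joint density of $(\mu_2,\Delta)$ is
$$p(x,d)=K(K-1)\Phi(x)^{K-2}\phi(x)\phi(x+d)=p(x,0)\,e^{-xd-d^2/2}.$$
Integration by parts gives
$$\int p(x,0)\,dx=\int xK\Phi(x)^{K-1}\phi(x)\,dx=\mathbb E\mu_1=(1+o(1))L.$$
The part of $\int p(x,0)\,dx$ over $x>L+1$ is at most $K^2e^{-(L+1)^2}=o(1)$. The part over $x<L-1$ is at most $K^2\Phi(L-1)^{K-2}=o(1)$. The three density claims follow.

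Given $\mu_3=x\ge0$, the two larger means are, up to order, independent standard normals conditioned to exceed $x$. Each lies within $d$ of $x$ with probability at most $d\phi(x)/\bar\Phi(x)\le d(x+1)$. On $\mathcal E\cap\{\Delta_3\le1\}$ we have $0\le\mu_3\le CL$, which gives the last claim. ∎

### A.7 Some Properties

**Fact 1** (Peeling). *For a standard Brownian motion $B$ and any $v\ge0$,*
$$\Pr\big(\exists t\in\mathcal G:\ B(t)\ge v\sqrt t\big)\le CL^3\exp\Big(-\frac{v^2}{2(1+1/L)}\Big).$$

To see this, cover $\mathcal G$ by $O(L\log n)=O(L^3)$ intervals of the form $[s,(1+1/L)s]$, and apply the reflection principle on each. For $v=yL$ with $y$ bounded, the bound is $K^{-y^2+o(1)}$. For $v=\sqrt L$, it tends to zero.

**Fact 2** (The starvation exponent). *We have $I=\gamma$ for $\lambda=0$, the relations (2) hold for $\lambda>0$, and $I\le\theta$. Replacing $\sqrt\theta$ by $\sqrt\theta-2\eta$ lowers $q(x)$ by at most $C\eta$, uniformly in $x\ge1$.*

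Letting $t\to\infty$ shows that $q\le\theta$, and hence $I\le\theta$. If $\lambda=0$, then $q\equiv\theta$ and all claims are immediate. For $\lambda>0$ we use the identity
$$\big(\sqrt{\theta(t+\lambda)}-\lambda x\big)^2=t(\theta-\lambda x^2)+\lambda\big(\sqrt\theta-x\sqrt{t+\lambda}\big)^2.$$

In (W) we have $q(x)=(\theta-\lambda x^2)_+$. Indeed, if $\lambda x^2<\theta$, the identity shows that the infimum is attained at $t=\theta/x^2-\lambda$. Otherwise the ratio defining $q$ tends to zero as $t\to0$. Minimizing over $x\ge1$ gives $I=\gamma\min\{1,2/\lambda\}$. The perturbation claim follows from the same formula for $q$.

In (F) the infimum over $t$ runs over a smaller set, which gives the lower bound in (2). Taking $x=1$ and $t=\bar\gamma$ gives
$$I\le\gamma+\frac{\lambda\big(\sqrt{\bar\gamma+\lambda}-\sqrt{\gamma+\lambda}\big)^2}{\bar\gamma}\le\gamma+\frac{(\bar\gamma-\gamma)^2}{4\bar\gamma}\le\gamma+\frac{\bar\gamma-\gamma}{4},$$
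and $\bar\gamma-\gamma\le2\rho$. Finally, the perturbation lowers $\sqrt{q(x)}$ by at most $2\eta\sqrt{1+\lambda/(2\rho)}$. Since $q\le\theta$, it lowers $q(x)$ by at most $C\eta$.
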